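\documentclass{article}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\tv}[2]{\left\lVert#1-#2\right\rVert_{\mathrm{TV}}}

\begin{document}
\title{Differential Privacy Generalizes on Correlated Observations\\ without an Error Floor}
\author{Claude}
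\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kontorovich, Sadigurschi and Stemmer showed that an $(\eps,\delta)$-differentially private analysis of a correlated sample has generalization error at most $10\eps+2\psi$, where $\psi$ is the \emph{Gibbs dependence} of the data. In standard models $\psi$ is a constant, so neither more data nor more privacy makes this bound vanish.

We prove two transfer theorems in which dependence multiplies $\eps$ instead of adding to it. The first contains their theorem as a special case, and gives error $O(\eps)$ under Dobrushin's condition. The second gives error $3C\eps$, and max-information $O(C\eps^2n)$, for every measure that satisfies \emph{approximate tensorization of entropy} with constant $C$. This covers bounded-degree Ising models up to the uniqueness threshold, as well as high-temperature spin glasses. Both theorems hold for all low-sensitivity queries, and in both the multiplier of $\eps$ is optimal up to a constant. We also show that entropy cannot be replaced by variance: a private algorithm can have constant generalization error even if the Glauber dynamics has a spectral gap of optimal order and every fixed query concentrates as it does for independent data.
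\end{abstract}

\section{Introduction}

A dataset is rarely analyzed only once. Each new question is chosen in light of earlier answers, so it depends on the data, and classical confidence intervals no longer apply to it. \citet{DFH15a} found a general remedy: if the answers are computed with \emph{differential privacy}, then accuracy on the sample implies accuracy on the population. A statement of this kind is called a \emph{transfer theorem}. It is useful because it applies to every private mechanism, whatever its design.

We work in the following model. For $f:\X^n\to\R$, let $\Delta(f)$ be the supremum of $|f(x)-f(x')|$ over \emph{neighbors} $x,x'$, that is, tuples that differ in at most one coordinate. A \emph{query} is a function $q:\X^n\to\R$ with $\Delta(q)\le 1/n$. The main examples are the \emph{statistical queries} $q(x)=\frac1n\sum_i h(x_i)$ with $h:\X\to[0,1]$.
\begin{enumerate}
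\item A sample $S$ is drawn from a measure $\mu$ on $\X^n$ and given to a mechanism $\M$, which does not know $\mu$.
\item In each round $j=1,\dots,k$, an adversary who has seen the earlier answers submits a query $q_j$, and $\M$ returns a number $a_j$.
\end{enumerate}
The answers are \emph{empirically} accurate if each $a_j$ is close to $q_j(S)$, and \emph{statistically} accurate if each $a_j$ is close to $q_j(\mu)=\E_{T\sim\mu}[q_j(T)]$. Formal definitions appear in Section~\ref{sec:prelim}.

For i.i.d.\ samples, the optimal transfer theorem is due to \citet{BNS16}. For correlated samples, the strongest published one that we know of is due to \citet{KSS22}. They define the \emph{Gibbs dependence}
\[
\psi(\mu)=\sup_{x\in\X^n}\frac1n\sum_{i=1}^n\tv{\mu_i(\cdot\mid x^{-i})}{\mu_i},
\]
where $\mu_i$ is the law of the $i$th record and $\mu_i(\cdot\mid x^{-i})$ is its law given the other records. They prove that if $n\ge\log(2k\eps/\delta)/\eps^2$, then an $(\eps,\delta)$-differentially private, $(\alpha,\beta)$-empirically-accurate mechanism for statistical queries is
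\begin{equation}\label{eq:kss}
\big(\alpha+10\eps+2\psi(\mu),\ \beta+\delta/\eps\big)\text{-statistically-accurate}.
\end{equation}
They also exhibit a measure on which an error of order $\psi(\mu)$ does occur. However, $\psi(\mu)$ is bounded away from zero whenever each record interacts with a few others at a fixed strength. For such data, \eqref{eq:kss} has an error floor that no choice of $n,\eps,\delta$ removes. We ask when this floor is real.

\subsection{Our Contributions}

We give two conditions under which the error of every $(\eps,\delta)$-differentially private mechanism is proportional to $\eps$. We then show that the constants of proportionality are of the right order, and that several weaker conditions give no transfer theorem at all.

\subsubsection{Relative Gibbs Dependence}

The quantity $\psi(\mu)$ compares the conditional laws of $\mu$ with those of a product measure. We allow comparison with any model whose dynamics forgets the change of a single record.

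\begin{definition}\label{def:rel}
A \emph{local model} $\pi$ is a family of probability kernels $\pi_i(\cdot\mid x^{-i})$ on $\X$, one for each $i\in[n]$. Its Glauber operator is
\[
Pf(x)=\frac1n\sum_{i=1}^n\E_{z\sim\pi_i(\cdot\mid x^{-i})}\big[f(x^{i\leftarrow z})\big],
\]
where $x^{i\leftarrow z}$ is $x$ with $z$ in coordinate $i$. The model has \emph{memory} $K\ge1$ if $\sum_{t\ge0}\Delta(P^tf)\le Kn\,\Delta(f)$ for every bounded $f$. A measure $\mu$ has \emph{$(K,\psi)$-Gibbs dependence} if some local model $\pi$ with memory $K$ satisfies
\[
\sup_{x\in\X^n}\frac1n\sum_{i=1}^n\tv{\mu_i(\cdot\mid x^{-i})}{\pi_i(\cdot\mid x^{-i})}\le\psi .
\]
\end{definition}

\begin{example}[Dobrushin's condition]\label{ex:dob}
Suppose that changing any one record changes the other $n-1$ kernels of $\pi$ by a total of at most $c<1$ in total variation. Then $\pi$ has memory $1/(1-c)$ (Lemma~\ref{lem:dob}). Taking $\pi_i=\mu_i$, for which $c=0$, shows that every measure has $(1,\psi(\mu))$-Gibbs dependence. Taking $\pi$ to be the conditional laws of $\mu$ shows that a measure whose own conditional laws satisfy this condition has $(\frac1{1-c},0)$-Gibbs dependence.

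For instance, let $\mu(x)\propto\exp(b\sum_ix_ix_{i+1})$ be the Ising model on a cycle, with any $b>0$. Here $2\psi(\mu)=\tanh 2b$ and $c=\tanh2b<1$. So \eqref{eq:kss} has a constant floor, whereas Definition~\ref{def:rel} holds with $\psi=0$.
\end{example}

\begin{theorem}\label{thm:gibbs}
Let $\mu$ have $(K,\psi)$-Gibbs dependence, and let $n\ge\frac{\ln(2k\eps/\delta)}{K\eps^2}$. Every $(\eps,\delta)$-differentially private mechanism that is $(\alpha,\beta)$-empirically-accurate for $k$ rounds is
\[
\big(\alpha+K(9\eps+2\psi),\ \beta+\delta/\eps\big)\text{-statistically-accurate on }\mu .
\]
\end{theorem}

The case $K=1$ gives \eqref{eq:kss} and extends it to all low-sensitivity queries.

\subsubsection{Entropy Tensorization}

Dobrushin's condition adds up the absolute values of the influences. It therefore fails for dense models with interactions of both signs, and on sparse graphs it can fail before any phase transition occurs. Our second theorem uses a standard condition from the theory of spin systems \citep{CMT15}. Write $\Ent f=\E[f\ln f]-\E[f]\ln\E[f]$ for the entropy of $f\ge0$ under $\mu$, and $\Ent_if$ for the same expression under $\mu_i(\cdot\mid x^{-i})$, with $x^{-i}$ held fixed.

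\begin{definition}\label{def:ate}
A measure $\mu$ \emph{tensorizes entropy with constant $C\ge1$} if every bounded $f:\X^n\to[0,\infty)$ satisfies
$\Ent f\le C\sum_{i=1}^n\E[\Ent_if]$.
\end{definition}

Product measures have $C=1$. The constant is independent of $n$ for Ising and hard-core models on bounded-degree graphs up to the uniqueness threshold, and for the Sherrington--Kirkpatrick model at high temperature (Section~\ref{sec:ising}). Throughout the paper,
\[
\Lambda=\min\{n,\ 1+\ln|\X|\}.
\]

\begin{theorem}\label{thm:ent}
Let $\mu$ tensorize entropy with constant $C$, let $\eps\le1/4$, and let $n\ge\frac{\ln(2k\eps/\delta)}{C\eps^2}$. Every $(\eps,\delta)$-differentially private mechanism that is $(\alpha,\beta)$-empirically-accurate for $k$ rounds is
\[
\big(\alpha+3C\eps,\ \beta+5\Lambda\delta/\eps^2\big)\text{-statistically-accurate on }\mu .
\]
\end{theorem}

We derive this from a bound on approximate max-information. That bound controls every event, so it also applies to tasks such as adaptive hypothesis testing.

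\begin{theorem}[Max-information]\label{thm:maxinfo}
Let $\mu$ tensorize entropy with constant $C$, and let $\alg:\X^n\to\Y$ be $(\eps,\delta)$-differentially private with $\eps\le1/4$. Let $S,\tilde S\sim\mu$ be independent and let $Y=\alg(S)$. For every $s\ge0$ and every event $E\subseteq\X^n\times\Y$,
\[
\Pr[(S,Y)\in E]\le e^{7C\eps^2n+2s}\Pr[(\tilde S,Y)\in E]+2e^{-s}+\frac{4\Lambda\delta}{\eps^2}.
\]
\end{theorem}

Any private mechanism can be plugged into Theorems~\ref{thm:gibbs} and~\ref{thm:ent}. The Laplace mechanism gives the following (see Appendix~\ref{app}).

\begin{corollary}\label{cor:eff}
A computationally efficient mechanism answers $k$ adaptive queries with $(\alpha,\beta)$-statistical accuracy from $n=\tilde O(K\sqrt k/\alpha^2)$ records, on every measure that has $(K,0)$-Gibbs dependence or tensorizes entropy with constant $K$. Here $\tilde O$ hides factors polylogarithmic in $k$, $K$, $1/\alpha$ and $1/\beta$.
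\end{corollary}

\subsubsection{Negative Results}

Our negative results use queries of the form $\frac1n\sum_ih_i(x_i)$ with $h_i:\X\to[0,1]$. These are statistical queries once each record is tagged with its index.

\begin{theorem}\label{thm:tight}
Each of the following holds for measures $\mu$ on $\{\pm1\}^n$, along a sequence $n\to\infty$.
\begin{enumerate}
\item[(a)] Fix $K>1$, and then a small enough $\eps>0$. There is a measure that has $(K,0)$-Gibbs dependence and tensorizes entropy with constant $K$, on which an $(\eps,0)$-differentially private algorithm finds a query with $q(S)-q(\mu)\ge K\eps/10$ with probability $1-o(1)$.
\item[(b)] Fix a power of two $m$ and $\delta\le1/m$. There is a measure that tensorizes entropy with constant $2$, on which a $(0,\delta)$-differentially private algorithm finds a query with $q(S)-q(\mu)\ge1/(40\sqrt m)$ with probability $(1-o(1))\,m\delta$.
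\end{enumerate}
\end{theorem}

By (a), the terms $K\eps$ and $C\eps$ are optimal up to constants. By (b), with $m$ a small multiple of $1/\eps^2$, so is the failure probability $O(\delta/\eps^2)$ of Theorem~\ref{thm:ent} on binary data. In particular, the rate $\delta/\eps$ of the i.i.d.\ theory is false under Definition~\ref{def:ate}.

One might hope to weaken Definition~\ref{def:ate} to its analogue for the variance, which says that the Glauber dynamics has spectral gap $\Omega(1/n)$. One might also hope that concentration of all fixed queries is enough. These two properties do not suffice, even together.

\begin{theorem}\label{thm:rs}
For every large enough even $n$ there are a finite set $\X$ and a measure $\mu$ on $\X^n$ such that:
\begin{enumerate}
\item[(i)] any $n/2$ records are independent and uniform;
\item[(ii)] $\Pr\big[|q(S)-q(\mu)|>t+n^{-1/2}\big]\le3e^{-nt^2/2}$ for every fixed query $q$ and every $t>0$;
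\item[(iii)] $\Var f(S)\le3\sum_{i=1}^n\E\Var\big(f(S)\mid S^{-i}\big)$ for every $f:\X^n\to\R$;
\item[(iv)] for all $\eps>0$ and $e^{-\eps\sqrt n/20}\le\delta<1$, some $(\eps,\delta)$-differentially private algorithm finds a query with $q(S)-q(\mu)\ge1/2$ with probability at least $1/5$.
\end{enumerate}
\end{theorem}

\subsection{Comparison to \citet{KSS22}}

\begin{enumerate}
\item Theorem~\ref{thm:gibbs} implies their main theorem with the same sample size and failure probability. In their setting it also lowers $2\psi(\mu)$ to $\psi(\mu)$ (Remark~\ref{rem:half}).
\item Their negative example shows that no bound in terms of $\psi(\mu)$ alone avoids the floor. Our theorems show that the floor is absent for large classes of measures on which $\psi(\mu)$ is a constant.
\item For Markov chains they reduce the floor by discarding all but every $t$th record. Our theorems apply to any private mechanism run on the whole sample, and need no chain structure.
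\end{enumerate}
Our two conditions are sufficient, and we do not claim that they characterize the measures on which privacy implies generalization. We also do not show that the factor $\Lambda$ is optimal on large domains.

\subsection{Other related works}

For i.i.d.\ data, \citet{JLN20} gave a simpler transfer theorem with better constants; we do not optimize constants. \citet{DFH15b} introduced max-information and bounded it for $\delta=0$. In that case $x\mapsto\ln\Pr[\alg(x)=y]$ has sensitivity $\eps$, and their argument rests on its concentration. Theorem~\ref{thm:rs} shows that concentration is not enough for $\delta>0$. \citet{RRST16} bounded the max-information for $\delta>0$ and i.i.d.\ data, and Theorem~\ref{thm:maxinfo} extends their result to dependent data. They, and earlier \citet{De12}, showed that no such bound holds for arbitrary measures. We borrow from this line of work the idea of privately decoding an error-correcting code. What is new in Theorem~\ref{thm:rs} is that the measure satisfies (i)--(iii).

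\citet{BF16} and \citet{RCS25} allow arbitrary measures but restrict the adversary to concentrated queries. At i.i.d.\ rates of concentration, their mechanisms answer $O(n)$ queries. Conditions of Dobrushin type were used by \citet{DDDJ19} for non-adaptive learning, and by \citet{GK17} to bound what an $(\eps,0)$-differentially private output reveals about a single record.

The proof of Theorem~\ref{thm:gibbs} combines the record-swapping argument of \citet{BNS16} and \citet{KSS22} with the Poisson equation of the Glauber dynamics. That equation was used by \citet{Cha05} to prove concentration, and by \citet{BN19} and \citet{RR19} to compare stationary measures. The proof of Theorem~\ref{thm:maxinfo} bounds information by a sum of single-record terms, as \citet{FS18} did for the mutual information of independent records. We add a reweighting that yields a tail bound, and a truncation that handles $\delta>0$ on arbitrary domains.

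\section{Preliminaries}\label{sec:prelim}

The domain $\X$ is a standard Borel space. All functions are measurable, jointly in all of their arguments. Unless stated otherwise, $S\sim\mu$ and $\E f=\E f(S)$. We write $a_+=\max\{a,0\}$ and
\[
\E_if(x)=\E_{z\sim\mu_i(\cdot\mid x^{-i})}\big[f(x^{i\leftarrow z})\big],
\]
so that $\E[\E_if]=\E f$. If a function takes values in an interval of length $\ell$, then its means under two measures differ by at most $\ell$ times their total variation distance.

\subsection{Preliminaries from differential privacy}

\begin{definition}[\citealp{DMNS06}]
A randomized algorithm $\alg:\X^n\to\Y$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\alg(x)\in B]\le e^\eps\Pr[\alg(x')\in B]+\delta$ for all neighbors $x,x'$ and all events $B$.
\end{definition}

This property is preserved under post-processing. Integrating it over level sets gives, for every $F:\Y\to[0,\ell]$,
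\begin{equation}\label{eq:dp}
\E F(\alg(x))\le e^\eps\,\E F(\alg(x'))+\delta\ell .
\end{equation}

\subsection{Preliminaries on adaptive data analysis}

A mechanism is $(\eps,\delta)$-differentially private if, for every adversary, the map from the sample to the transcript $(q_1,a_1,\dots,q_k,a_k)$ is.

\begin{definition}
A mechanism is \emph{$(\alpha,\beta)$-empirically-accurate} for $k$ rounds if $\Pr[\max_j|a_j-q_j(S)|>\alpha]\le\beta$ for every fixed sample $S$ and every adversary. It is \emph{$(\alpha,\beta)$-statistically-accurate on $\mu$} if $\Pr[\max_j|a_j-q_j(\mu)|>\alpha]\le\beta$ for $S\sim\mu$ and every adversary.
\end{definition}

\subsection{Preliminaries on weakly dependent measures}

The next two lemmas are standard. The first is path coupling \citep{BD97} and the second is Herbst's argument. Both are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:dob}
Let $c<1$. Suppose that $\sum_{i\ne j}\tv{\pi_i(\cdot\mid x^{-i})}{\pi_i(\cdot\mid \tilde x^{-i})}\le c$ for every $j$ and all $x,\tilde x$ that differ only in coordinate $j$. Then $\pi$ has memory $1/(1-c)$.
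\end{lemma}

\begin{lemma}\label{lem:herbst}
If $\mu$ tensorizes entropy with constant $C$, then $\Pr[|q(S)-q(\mu)|>t]\le2e^{-2nt^2/C}$ for every fixed query $q$ and every $t>0$.
\end{lemma}

We also use the following result, which builds on \citet{AJK22}.

\begin{theorem}[{\citealp[Theorem 4.1]{Lee23}}]\label{thm:lee}
Let $\mu(x)\propto\exp(\frac12\langle x,Jx\rangle+\langle h,x\rangle)$ on $\{\pm1\}^n$, where $J$ is positive semidefinite with operator norm $\|J\|<1$. Then $\mu$ tensorizes entropy with constant $1/(1-\|J\|)$.
\end{theorem}

Adding a multiple of the identity to $J$ does not change $\mu$. Hence the theorem applies to every symmetric $J$, with $\lambda_{\max}(J)-\lambda_{\min}(J)$ in place of $\|J\|$.

\section{Adaptive Generalization via Relative Gibbs Dependence}\label{sec:gibbs}

In this section $\mu$ has $(K,\psi)$-Gibbs dependence, witnessed by a local model $\pi$ with Glauber operator $P$. Privacy controls the effect of resampling one record. We therefore begin by writing the deviation of a query as a sum of $n$ such effects.

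\begin{lemma}\label{lem:poisson}
For every query $q$, the functions $P^tq$ converge uniformly to a constant $q(\pi)$. Moreover, there is a bounded function $u$ with $\Delta(u)\le K/n$ such that for all $x$,
\begin{equation}\label{eq:poisson}
\Big|q(x)-q(\pi)-\sum_{i=1}^n\big(u(x)-\E_iu(x)\big)\Big|\le K\psi .
\end{equation}
In particular, $|q(\mu)-q(\pi)|\le K\psi$.
\end{lemma}

\begin{proof}
The intervals $[\inf P^tq,\sup P^tq]$ are nested. Their lengths are at most $n\Delta(P^tq)$, and $\sum_t\Delta(P^tq)\le K$. So they shrink to a point $q(\pi)$, and the series
\[
u=\frac1n\sum_{t\ge0}\big(P^tq-q(\pi)\big)
\]
converges uniformly and has $\Delta(u)\le K/n$. By telescoping,
\[
q(x)-q(\pi)=n\big(u(x)-Pu(x)\big)=\sum_{i=1}^n\Big(u(x)-\E_{z\sim\pi_i(\cdot\mid x^{-i})}\big[u(x^{i\leftarrow z})\big]\Big).
\]
The function $z\mapsto u(x^{i\leftarrow z})$ takes values in an interval of length $K/n$. Replacing $\pi_i(\cdot\mid x^{-i})$ by $\mu_i(\cdot\mid x^{-i})$ therefore changes the $i$th term by at most $K/n$ times their total variation distance. Summing over $i$ gives \eqref{eq:poisson}. The last claim follows because the sum in \eqref{eq:poisson} has mean zero under $\mu$.
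\end{proof}

The next lemma bounds the expected error under any weighting that changes slowly with the sample.

\begin{lemma}[Weighted expectation bound]\label{lem:exp}
Let $\alg:\X^n\to\Y$ be $(\eps,\delta)$-differentially private, and let each $y\in\Y$ specify queries $q_{y,1},\dots,q_{y,N}$. Let $w_j(x,y)\ge0$ satisfy $W(x,y):=\sum_jw_j(x,y)\le1$, and $w_j(x',y)\le e^{2\eps}w_j(x,y)$ for all neighbors $x,x'$. Then, for $Y=\alg(S)$,
\[
\E\sum_jw_j(S,Y)\big(q_{Y,j}(S)-q_{Y,j}(\pi)\big)\le K(e^{3\eps}-1+\psi)\,\E W(S,Y)+K\delta .
\]
\end{lemma}

\begin{proof}
Let $u_{y,j}$ be the function that Lemma~\ref{lem:poisson} constructs for $q_{y,j}$. Fix $i$. Obtain $S'$ from $S$ by redrawing record $i$ from $\mu_i(\cdot\mid S^{-i})$, independently of $Y$ given $S$. The pairs $(S,S')$ and $(S',S)$ have the same law. Define
\[
F(x,x',y)=\sum_jw_j(x,y)\big(u_{y,j}(x)-u_{y,j}(x')\big)_+,\qquad D_j=u_{Y,j}(S)-u_{Y,j}(S').
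\]
For neighbors $x,x'$ we have $0\le F\le K/n$. We apply \eqref{eq:dp} conditionally on $(S,S')$, then exchange $S$ with $S'$, and then use the assumption on the weights:
\begin{align*}
\E\sum_jw_j(S,Y)(D_j)_+=\E F(S,S',\alg(S))
&\le e^\eps\,\E F(S,S',\alg(S'))+\delta K/n\\
&=e^\eps\,\E F(S',S,\alg(S))+\delta K/n\\
&\le e^{3\eps}\,\E\sum_jw_j(S,Y)(-D_j)_++\delta K/n .
\end{align*}
Subtract $\E\sum_jw_j(S,Y)(-D_j)_+$ from both sides and use $(-D_j)_+\le K/n$. This gives
\[
\E\sum_jw_j(S,Y)\big(u_{Y,j}(S)-\E_iu_{Y,j}(S)\big)=\E\sum_jw_j(S,Y)D_j\le\frac Kn\Big((e^{3\eps}-1)\E W(S,Y)+\delta\Big).
\]
Summing over $i$ and applying \eqref{eq:poisson} proves the lemma.
\end{proof}

We now choose weights that act as a smooth indicator of overfitting.

\begin{theorem}[High probability bound]\label{thm:hp}
Let $\alg$ be an $(\eps,\delta)$-differentially private algorithm that outputs queries $q_1,\dots,q_k$, and let $n\ge\frac{\ln(2k\eps/\delta)}{K\eps^2}$. Then
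\[
\Pr\Big[\max_j|q_j(S)-q_j(\mu)|>K(9\eps+2\psi)\Big]\le\delta/\eps .
\]
\end{theorem}

\begin{proof}
The range of a query has length at most $1$, so we may assume $9K\eps<1$. We may also assume $\delta<\eps$. Put $\lambda=\eps n$ and $L=K\eps^2n$. Then
\[
e^{3\eps}-1\le4\eps,\qquad L\ge\ln(2k),\qquad e^{-L}\le\delta/(2\eps).
\]
For an output $y$, let $g_1(\cdot,y),\dots,g_{2k}(\cdot,y)$ be the functions $\pm(q_j-q_j(\pi))$. Set $a=K(5\eps+\psi)$ and $t=K(9\eps+\psi)$, and define
\[
G=\frac1\lambda\ln\sum_{j=1}^{2k}e^{\lambda g_j},\qquad
w_j=\frac{e^{\lambda g_j}}{e^{\lambda t}+e^{\lambda G}},\qquad
W=\sum_jw_j=\frac1{1+e^{\lambda(t-G)}} .
\]
Changing one record changes the numerator and the denominator of $w_j$ by a factor of at most $e^\eps$ each. So Lemma~\ref{lem:exp} applies to the queries $\pm q_j$, and the random variable
\[
\Phi=\sum_jw_j\cdot\big(g_j-K(4\eps+\psi)\big),
\]
evaluated at $(S,\alg(S))$, has $\E\Phi\le K\delta$.

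We next bound $\Phi$ from below. The probability vector $s_j=w_j/W=e^{\lambda(g_j-G)}$ has Shannon entropy at most $\ln(2k)$. Hence $\sum_js_jg_j\ge G-\ln(2k)/\lambda\ge G-K\eps$, and so $\Phi\ge W\cdot(G-a)$. There are three cases.
\begin{itemize}
\item If $G>t$, then $W\ge1/2$ and $\Phi\ge(t-a)/2=2K\eps$.
\item If $a\le G\le t$, then $\Phi\ge0$.
\item If $G<a$, then $\Phi\ge-(a-G)e^{-\lambda(a-G)}e^{-\lambda(t-a)}\ge-e^{-4L}/(e\lambda)$.
\end{itemize}
It follows that $2K\eps\Pr[G>t]\le K\delta+e^{-4L}/(e\lambda)$, that is,
\[
\Pr[G>t]\le\frac\delta{2\eps}+\frac{e^{-4L}}{2eL}\le\frac\delta\eps .
\]
Finally, $\max_j|q_j(S)-q_j(\pi)|\le G$, and $|q_j(\pi)-q_j(\mu)|\le K\psi$ by Lemma~\ref{lem:poisson}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
Fix an adversary. The queries are part of the transcript, so they are the output of an $(\eps,\delta)$-differentially private algorithm. Combine Theorem~\ref{thm:hp} with empirical accuracy, using a union bound and the triangle inequality.
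\end{proof}

\begin{remark}\label{rem:half}
If $\pi_i=\mu_i$, then $P$ preserves the product of the marginals of $\mu$, so $q(\pi)=q(\mu)$ for every statistical query. The last step in the proof of Theorem~\ref{thm:hp} then costs nothing, and the error is at most $9\eps+\psi(\mu)$.
\end{remark}

\subsection{Application to Markov Chains}

Consider an undirected Markov chain $\mu(x)\propto\prod_{i<n}g_i(x_i,x_{i+1})$ on a finite domain, with all potentials taking values in $[r,R]$, where $r>0$.

\begin{corollary}
If $R<3r$, then $\mu$ has $\big(\frac{R+r}{3r-R},0\big)$-Gibbs dependence.
\end{corollary}

\begin{proof}
Two probability vectors proportional to $(a_zf_z)_z$ and $(a_zf'_z)_z$, with $a_z\ge0$ and $f_z,f'_z\in[r,R]$, are within total variation distance $\frac{R-r}{R+r}$ \citep{Kon12}. Changing $x_j$ affects only the conditional laws at $j-1$ and $j+1$, each through a single potential. So Lemma~\ref{lem:dob} applies with $c=2\frac{R-r}{R+r}$.
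\end{proof}

For the whole chain, \citet{KSS22} obtain the additive error $2\frac{R^2-r^2}{R^2+r^2}$, which is below $1$ only if $R<\sqrt3\,r$. Throughout that range, Theorem~\ref{thm:gibbs} applies with $K<2.2$ and $\psi=0$.

\section{Adaptive Generalization via Entropy Tensorization}\label{sec:ent}

We first prove Theorem~\ref{thm:maxinfo}. The plan is to isolate the part of the joint law of $(S,Y)$ on which the likelihood ratio is large. This part has large entropy relative to its mass, while privacy keeps its single-record entropies small. Tensorization then forces its mass to be small.

We may assume that $\Y$ is finite. Indeed, the events $E$ that satisfy the claimed inequality form a monotone class, so it suffices to treat finite unions of measurable rectangles. Such an event depends on $Y$ only through a finite partition of $\Y$, and reporting the cell that contains $Y$ is post-processing.

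Let $p_y(x)=\Pr[\alg(x)=y]$ and $m_y=\E p_y$. All sums below range over the outputs with $m_y>0$. Put $\tau=7C\eps^2n+2s$ and define
\[
g_y=p_y\cdot\min\Big\{1,\frac{p_y}{e^\tau m_y}\Big\},\qquad\gamma=\sum_y\E g_y .
\]
Since $g_y=p_y$ wherever $p_y\ge e^\tau m_y$, we have $p_y\le e^\tau m_y+g_y$ everywhere. Therefore
\begin{equation}\label{eq:split}
\Pr[(S,Y)\in E]\le e^\tau\Pr[(\tilde S,Y)\in E]+\gamma ,
\end{equation}
and it remains to bound $\gamma$.

\begin{lemma}[Large entropy]\label{lem:large}
If $0\le h_y\le g_y$ for all $y$ and $\gamma'=\sum_y\E h_y>0$, then $\sum_y\Ent h_y\ge\gamma'(\tau+2\ln\gamma')$.
\end{lemma}

\begin{proof}
Write $h_y=v_yp_y$ with $0\le v_y\le\min\{1,p_y/(e^\tau m_y)\}$. Then $h_y/m_y\ge e^\tau v_y^2$ and $\E h_y\le m_y$. The random variable $V=v_Y(S)$ has mean $\gamma'$. Hence
\[
\sum_y\Ent h_y\ge\sum_y\E\Big[h_y\ln\frac{h_y}{m_y}\Big]\ge\tau\gamma'+2\,\E[V\ln V]\ge\tau\gamma'+2\gamma'\ln\gamma',
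\]
where the last step is Jensen's inequality.
\end{proof}

\begin{lemma}[Small single-record entropies]\label{lem:small}
There are functions $0\le h_y\le g_y$ such that $\sum_y\E[g_y-h_y]\le2\Lambda\delta$ and, for every $i$,
\[
\sum_y\E[\Ent_ih_y]\le4\eps^2\gamma+8\Lambda\delta .
\]
\end{lemma}

\begin{proof}
Put $\theta=2\eps$, so that $e^\theta\le2$. We first show that the functions $g_y$ inherit the privacy of $\alg$. For neighbors $x,x'$, privacy says that $\sum_y(p_y(x)-e^\eps p_y(x'))_+\le\delta$. The map $\phi(p)=p\min\{1,p/(e^\tau m_y)\}$ is nondecreasing and $2$-Lipschitz, and $\phi(e^\eps p)\le e^\theta\phi(p)$. So
\[
g_y(x)-e^\theta g_y(x')\le\phi(p_y(x))-\phi(e^\eps p_y(x'))\le2\big(p_y(x)-e^\eps p_y(x')\big)_+ .
\]
Take positive parts, sum over $y$, and average over the $i$th coordinate of $x'$ or of $x$. By convexity we obtain, at every point and for every $i$,
\begin{equation}\label{eq:smooth}
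\sum_y(g_y-e^\theta\E_ig_y)_+\le2\delta,\qquad\sum_y(\E_ig_y-e^\theta g_y)_+\le2\delta .
\end{equation}

Next, let $\eta(r)=r\ln r-r+1\ge0$. For all $r\ge0$,
\begin{equation}\label{eq:eta}
\eta(r)\le\theta^2+(1-e^\theta r)_++(r-e^\theta)_+\ln r,
\end{equation}
where the last term is read as $0$ for $r\le e^\theta$. For $r=e^v$ with $|v|\le\theta$, this holds because $\eta(e^v)=\int_0^vze^z\,dz\le\theta^2e^\theta/2$. For $r<e^{-\theta}$ it follows from convexity on $[0,e^{-\theta}]$ and $\eta(0)=1$. For $r>e^\theta$ it follows because $\eta'(r)=\ln r$ is increasing.

If $a>0$ does not depend on the $i$th coordinate, then $\E_i[a\,\eta(h/a)]-\Ent_ih=a\,\eta(\E_ih/a)\ge0$. We use this with $a=\E_ig_y$. Where $\E_ig_y=0$, any $0\le h_y\le g_y$ vanishes almost surely and contributes nothing. By \eqref{eq:eta}, every such choice of $h_y$ satisfies
\begin{equation}\label{eq:local}
\sum_y\E[\Ent_ih_y]\le4\eps^2\gamma+\underbrace{\E\sum_y(\E_ig_y-e^\theta h_y)_+}_{\mathrm{(I)}}+\underbrace{\E\sum_y(h_y-e^\theta\E_ig_y)_+\ln\frac{h_y}{\E_ig_y}}_{\mathrm{(II)}} .
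\end{equation}

\emph{Case $\Lambda=1+\ln|\X|$.} Take $h_y=g_y$. Then $\mathrm{(I)}\le2\delta$ by \eqref{eq:smooth}. Since $\E_ig_y(x)\ge\mu_i(x_i\mid x^{-i})g_y(x)$, we also get
\[
\mathrm{(II)}\le2\delta\,\E\ln\frac1{\mu_i(S_i\mid S^{-i})}\le2\delta\ln|\X|,
\]
because the expectation is a conditional Shannon entropy.

\emph{Case $\Lambda=n$.} Take $h_y=\min\{g_y,2\E_1g_y,\dots,2\E_ng_y\}$. By \eqref{eq:smooth}, at every point,
\[
\sum_y(g_y-h_y)\le\sum_{j=1}^n\sum_y(g_y-2\E_jg_y)_+\le2n\delta .
\]
Hence $\mathrm{(I)}\le2\delta+e^\theta\cdot2n\delta\le2\delta+4n\delta$. Since $h_y\le g_y$ and $h_y\le2\E_ig_y$, we also have $\mathrm{(II)}\le2\delta\ln2$.

In both cases $\mathrm{(I)}+\mathrm{(II)}\le8\Lambda\delta$, and \eqref{eq:local} gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maxinfo}]
By \eqref{eq:split}, it suffices to show that $\gamma>4\Lambda\delta/\eps^2$ implies $\gamma\le2e^{-s}$. Assume the former, and take $h_y$ from Lemma~\ref{lem:small}. Then
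\[
\gamma':=\sum_y\E h_y\ge\gamma-2\Lambda\delta\ge(1-\eps^2/2)\gamma\ge\tfrac67\gamma .
\]
Applying Lemma~\ref{lem:large}, Definition~\ref{def:ate} and Lemma~\ref{lem:small}, in this order, gives
\[
\gamma'(\tau+2\ln\gamma')\le\sum_y\Ent h_y\le Cn\,(4\eps^2\gamma+8\Lambda\delta)\le6C\eps^2n\,\gamma\le7C\eps^2n\,\gamma' .
\]
By the choice of $\tau$, this says that $\gamma'\le e^{-s}$. So $\gamma\le2e^{-s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ent}]
Fix an adversary and let $Y$ be the transcript. Let $E$ be the set of pairs $(x,y)$ such that some query $q$ in $y$ has $|q(x)-q(\mu)|>3C\eps$. Put $L=C\eps^2n$. Since $\tilde S$ is independent of $Y$, Lemma~\ref{lem:herbst} gives $\Pr[(\tilde S,Y)\in E]\le2ke^{-18L}$. Theorem~\ref{thm:maxinfo} with $s=L$ then gives
\[
\Pr[(S,Y)\in E]\le2ke^{-9L}+2e^{-L}+\frac{4\Lambda\delta}{\eps^2}\le\frac{2\delta}\eps+\frac{4\Lambda\delta}{\eps^2}\le\frac{5\Lambda\delta}{\eps^2}.
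\]
Empirical accuracy and the triangle inequality complete the proof.
\end{proof}

\subsection{Tight Negative Results}

In both parts of Theorem~\ref{thm:tight}, the sample consists of $N$ independent copies of a block of fixed size, and $N\to\infty$. The interaction matrix of the sample is block diagonal, so it has the same eigenvalues as that of one block.

\begin{proof}[Proof of Theorem~\ref{thm:tight}(a)]
Let $b=1-1/K$ and $m=\lceil1/(K\eps^2)\rceil$. A block is a Curie--Weiss model: $x\in\{\pm1\}^m$ has probability proportional to $\exp(bM^2/(2m))$, where $M=\sum_ix_i$. Its interaction matrix is positive semidefinite with norm $b$, so Theorem~\ref{thm:lee} gives tensorization with constant $K$. Given the rest of the block, $x_i=1$ with probability $\frac12+\frac12\tanh(\frac bm\sum_{j\ne i}x_j)$. Flipping one spin changes this probability by at most $b/m$, so Lemma~\ref{lem:dob} gives $(K,0)$-Gibbs dependence.

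Independently for each block, the algorithm draws $\sigma\in\{\pm1\}$ with probability $e^{\sigma\eps M/4}/(2\cosh(\eps M/4))$. Flipping one spin changes the numerator and the denominator by a factor of at most $e^{\eps/2}$ each, so the algorithm is $(\eps,0)$-differentially private. It outputs $q(x)=\frac1n\sum_i\frac{1+\sigma_ix_i}2$, where $\sigma_i$ is the sign drawn for the block that contains $i$.

By symmetry, $q(\mu)=1/2$. Thus $q(S)-q(\mu)$ is an average of $N$ i.i.d.\ bounded variables with mean
\[
\frac{\E[\sigma M]}{2m}=\frac1{2m\eps}\,\E\big[\eps M\tanh(\eps M/4)\big].
\]
As $m\to\infty$, the law of $M/\sqrt m$ tends to a centered normal with variance $1/(1-b)=K$ \citep{EN78}. So as $\eps\to0$, $\eps M$ tends in law to a standard normal $Z$. By Fatou's lemma, the lower limit of the last expectation is at least
\[
\E[Z\tanh(Z/4)]\ge\E[Z^2/4-Z^4/192]=15/64 .
\]
Since $1/(2m\eps)\sim K\eps/2$, the mean exceeds $K\eps/10$ for all small $\eps$. The law of large numbers finishes the proof.
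\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(b)]
Let $H$ be an $m\times m$ Hadamard matrix. A block is a pair $(u,v)\in\{\pm1\}^m\times\{\pm1\}^m$ with probability proportional to $e^{Q/4}$, where $Q=u^\top Hv/\sqrt m$. Its interaction matrix has eigenvalues $\pm1/4$, so Theorem~\ref{thm:lee} gives tensorization with constant $2$.

With probability $1-m\delta$, the algorithm outputs the zero query. Otherwise, independently in each block, it picks a uniform $j\in[m]$, reads $u_j$, and sets $\sigma_i=H_{ji}u_j$ for $i\in[m]$. It then outputs the query $\frac1n\sum_{\text{blocks}}\sum_i\frac{1+\sigma_iv_i}2$, where $n=2mN$. The positions read are chosen independently of the data, and each is read with probability at most $\delta$. So the algorithm is $(0,\delta)$-differentially private.

Each $v_i$ has mean zero. Hence, given that the output is not the zero query, $q(S)-q(\mu)$ is an average of $N$ i.i.d.\ bounded variables with mean
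\[
\frac1{4m}\,\E\sum_i\sigma_iv_i=\frac{\E Q}{4m^{3/2}} .
\]
Let $Z(c)$ be the mean of $e^{cQ}$ for uniform $(u,v)$. For uniform $u$, each coordinate of $\xi=H^\top u/\sqrt m$ has $\E\xi_i^2=1$ and $\E\xi_i^4\le3$. By Jensen's inequality and $\ln\cosh z\ge z^2/2-z^4/12$,
\[
\ln Z(c)=\ln\E_u\prod_i\cosh(c\xi_i)\ge m\,(c^2/2-c^4/4).
\]
Since $\ln Z$ is convex and vanishes at $0$, we get $\E Q=(\ln Z)'(1/4)\ge4\ln Z(1/4)\ge31m/256$. The mean above is therefore larger than $1/(40\sqrt m)$, and the law of large numbers applies.
\end{proof}

\subsection{Application to Spin Systems}\label{sec:ising}

\citet{CLV21} proved that spectrally independent spin systems with bounded degree and bounded marginals tensorize entropy. In particular, for large $n$, the first two families below do so with a constant that depends only on the listed parameters. The third family is covered by Theorem~\ref{thm:lee}. Since $\Lambda<2$ on a binary domain, Theorem~\ref{thm:ent} yields the following.

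\begin{corollary}
Fix $D\ge3$, and let $\mu$ be one of the following:
\begin{enumerate}
\item the Ising model $\mu(x)\propto\exp(b\sum_{i\sim j}x_ix_j)$ on a graph of maximum degree $D$, with $(D-1)\tanh|b|<1$;
\item the hard-core model on such a graph, with fugacity $0<\lambda<(D-1)^{D-1}/(D-2)^D$;
\item an Ising model whose interaction matrix has $\lambda_{\max}(J)-\lambda_{\min}(J)\le\rho<1$.
\end{enumerate}
There is a constant $C$, depending only on $(D,b)$, $(D,\lambda)$ or $\rho$ respectively, with the following property. If $\eps\le1/4$, $n$ is large, and $n\ge\ln(2k\eps/\delta)/\eps^2$, then every $(\eps,\delta)$-differentially private, $(\alpha,\beta)$-empirically-accurate mechanism is $(\alpha+3C\eps,\ \beta+10\delta/\eps^2)$-statistically-accurate on $\mu$.
\end{corollary}

The third family contains, with high probability, the Sherrington--Kirkpatrick model at any inverse temperature below $1/4$. The threshold in the first family cannot be raised. If $(D-1)\tanh b>1$, then on a random $D$-regular graph the average spin is close to one of two opposite nonzero values \citep{MMS12}, so even a fixed query has constant error.

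\section{A Negative Result for Variance Tensorization}\label{sec:rs}

We prove Theorem~\ref{thm:rs} by passing a Reed--Solomon codeword through noise exactly at the decoding threshold. With constant probability the sample is pure noise, and this lets the Glauber dynamics forget the codeword quickly. With constant probability the codeword can be decoded with a margin of order $\sqrt n$, and this lets a private algorithm release it.

Let $n=2d$, and let $\X$ be a prime field with $|\X|\ge4^n$. A \emph{codeword} is the vector of values at $1,\dots,n$ of a polynomial of degree less than $d$. Any $d$ coordinates of a uniformly random codeword are independent and uniform, and they determine the codeword. Let $\mu$ be the law of the following sample $S$.
\begin{enumerate}
\item Draw a uniform codeword $c$ and, independently, a uniform subset $T\subseteq[n]$.
\item Set $S_i=c_i$ for $i\in T$. Draw $S_i$ independently and uniformly from $\X$ for $i\notin T$.
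\end{enumerate}
Write $\mu_T$ for the law of $S$ given $T$, and $U$ for the uniform measure on $\X^n$. We use one observation several times:
\begin{equation}\label{eq:unif}
\text{under }\mu_T\text{, the vector }(S_i)_{i\in I}\text{ is uniform whenever }|I\cap T|\le d .
\end{equation}
This gives (i). It also shows that $\mu_T=U$ when $|T|\le d$.

For (ii) and (iii) we use the following \emph{erasure process}. While $|T|>d$, remove a uniformly random element $i$ from $T$ and replace the $i$th record by a fresh uniform value. Condition on the initial size of $T$. At every step the current set $T'$ is uniform among sets of its size, and given $T'$ the current sample has law $\mu_{T'}$. The process therefore ends at a sample $Z\sim U$ that differs from $S$ in at most $(|T|-d)_+$ records, where $T$ is the initial set.

\begin{proof}[Proof of Theorem~\ref{thm:rs}(ii)]
We have $|q(S)-q(Z)|\le(|T|-d)_+/n$. The right side has mean at most $n^{-1/2}$, so $|q(\mu)-q(U)|\le n^{-1/2}$. By Hoeffding's inequality, it exceeds $t/2$ with probability at most $e^{-nt^2/2}$. By McDiarmid's inequality, $|q(Z)-q(U)|>t/2$ with probability at most $2e^{-nt^2/2}$.
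\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rs}(iii)]
For $i\in T$, let $e(T,i)=\E\big(f(X)-f(X^{i\leftarrow z})\big)^2$, where $X\sim\mu_T$ and $z$ is uniform and independent. Let $e_m$ be the average of $e(T,i)$ over $|T|=m$ and $i\in T$. Put $b_m=\binom nm2^{-n}$ and
\[
A=\frac12\sum_{m>d}m\,b_me_m,\qquad B=\sum_{i=1}^n\E\Var\big(f(Z)\mid Z^{-i}\big).
\]

We first bound the variance from above. If $|T|=\ell>d$, the erasure process takes $\ell-d$ steps, and the step taken at size $m$ changes $f$ by an amount whose second moment is $e_m$. By Cauchy--Schwarz,
\[
\E\big(f(S)-f(Z)\big)^2\le\sum_{\ell>d}b_\ell(\ell-d)\sum_{m=d+1}^\ell e_m=\sum_{m>d}e_m\sum_{\ell\ge m}(\ell-d)b_\ell=A .
\]
The last sum telescopes because $2(\ell-d)b_\ell=\ell b_\ell-(\ell+1)b_{\ell+1}$. The Efron--Stein inequality gives $\Var f(Z)\le B$. Hence
\begin{equation}\label{eq:var}
\Var f(S)\le\big(\sqrt A+\sqrt B\big)^2\le3\,(A+B/2).
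\end{equation}

We next bound the conditional variances from below. Fix $i$ and let $T'=T\setminus\{i\}$. Further conditioning can only lower the expected variance, so
\[
\E\Var(f(S)\mid S^{-i})\ge\E\Var(f(S)\mid S^{-i},T').
\]
With probability $1/2$ we have $|T'|\le d-1$, and given such a $T'$ the sample has law $U$. Summed over $i$, these cases contribute $B/2$.

If $|T'|\ge d$, then $(S^{-i},T')$ determines $c$, and the event $i\in T$ is still a fair coin. So $S_i$ equals $c_i$ with probability $1/2$ and is a fresh uniform value otherwise. The variance is half the mean squared difference of two independent copies, and with probability $1/2$ the copies come from different cases. The conditional variance is therefore at least $\frac14\E_z\big(f(S^{i\leftarrow c_i})-f(S^{i\leftarrow z})\big)^2$. Given $T'$, the tuple $S^{i\leftarrow c_i}$ has law $\mu_{T'\cup\{i\}}$. Each $T'$ has probability $2\cdot2^{-n}$. Summed over $i$, these cases contribute at least
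\[
\sum_{|T|>d}\ \sum_{i\in T}2\cdot2^{-n}\cdot\tfrac14\,e(T,i)=A .
\]
Thus $\sum_i\E\Var(f(S)\mid S^{-i})\ge A+B/2$, and \eqref{eq:var} gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rs}(iv)]
We use the propose-test-release method of \citet{DL09}. The \emph{score} of a codeword on $x$ is the number of coordinates in which it agrees with $x$. Let $c^*(x)$ be a codeword of highest score, with ties broken in a fixed order. Let $\gap(x)$ be its score minus the highest score of any other codeword. The algorithm draws $\zeta$ from the Laplace distribution with scale $2/\eps$. If
\[
\gap(x)+\zeta>2+\frac2\eps\ln\frac1\delta ,
\]
it outputs the query $q(z)=\frac1n|\{i:z_i=c^*(x)_i\}|$. Otherwise it outputs the zero query.

To check privacy, let $x,x'$ be neighbors. Every score differs by at most $1$ between them, so $\Delta(\gap)\le2$. If $c^*(x)=c^*(x')$, both outputs are the same post-processing of the Laplace mechanism, which is $(\eps,0)$-differentially private. Otherwise $\gap(x)\le2$ and $\gap(x')\le2$, and on both inputs the output is the zero query with probability at least $1-\delta/2$.

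Now run the algorithm on $S$. Suppose that a codeword other than $c$ agrees with $S$ on a set $I$ of size $d+1$. Then $|I\cap T|<d$, since $d$ coordinates determine a codeword. By \eqref{eq:unif}, for each $T$ and each such $I$, the probability that $(S_i)_{i\in I}$ extends to a codeword is $1/|\X|$. So, except with probability $2^n/|\X|\le2^{-n}$, every codeword other than $c$ has score at most $d$. The score of $c$ is at least $|T|$.

By the assumption on $\delta$, the threshold is at most $2+\sqrt n/10$. By the central limit theorem, $\Pr[|T|-d>2+\sqrt n/10]$ tends to the probability that a standard normal exceeds $0.2$, which is more than $0.42$. Independently, $\zeta\ge0$ with probability $1/2$. So for large $n$, with probability at least $1/5$, we have $|T|>d$ and the algorithm outputs the query of $c$. In that case $q(S)\ge\frac12+\frac1n$, while $q(\mu)=1/|\X|\le\frac1n$ because every record is uniform.
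\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Anari et~al.(2022)]{AJK22} N.~Anari, V.~Jain, F.~Koehler, H.~T.~Pham and T.-D.~Vuong. Entropic independence: optimal mixing of down-up random walks. \emph{STOC}, 2022.
\bibitem[Bassily and Freund(2016)]{BF16} R.~Bassily and Y.~Freund. Typical stability. arXiv:1604.03336, 2016.
\bibitem[Bassily et~al.(2016)]{BNS16} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer and J.~Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
\bibitem[Bresler and Nagaraj(2019)]{BN19} G.~Bresler and D.~Nagaraj. Stein's method for stationary distributions of Markov chains and application to Ising models. \emph{Ann.\ Appl.\ Probab.}, 2019.
\bibitem[Bubley and Dyer(1997)]{BD97} R.~Bubley and M.~Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. \emph{FOCS}, 1997.
\bibitem[Caputo et~al.(2015)]{CMT15} P.~Caputo, G.~Menz and P.~Tetali. Approximate tensorization of entropy at high temperature. \emph{Ann.\ Fac.\ Sci.\ Toulouse Math.}, 2015.
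\bibitem[Chatterjee(2005)]{Cha05} S.~Chatterjee. \emph{Concentration inequalities with exchangeable pairs}. PhD thesis, Stanford University, 2005.
\bibitem[Chen et~al.(2021)]{CLV21} Z.~Chen, K.~Liu and E.~Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. \emph{STOC}, 2021. arXiv:2011.02075.
\bibitem[Dagan et~al.(2019)]{DDDJ19} Y.~Dagan, C.~Daskalakis, N.~Dikkala and S.~Jayanti. Learning from weakly dependent data under Dobrushin's condition. \emph{COLT}, 2019.
\bibitem[De(2012)]{De12} A.~De. Lower bounds in differential privacy. \emph{TCC}, 2012.
\bibitem[Dwork et~al.(2015a)]{DFH15a} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
\bibitem[Dwork et~al.(2015b)]{DFH15b} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NIPS}, 2015.
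\bibitem[Dwork and Lei(2009)]{DL09} C.~Dwork and J.~Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.
\bibitem[Dwork et~al.(2006)]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem[Dwork and Roth(2014)]{DR14} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found.\ Trends Theor.\ Comput.\ Sci.}, 2014.
\bibitem[Ellis and Newman(1978)]{EN78} R.~S.~Ellis and C.~M.~Newman. Limit theorems for sums of dependent random variables occurring in statistical mechanics. \emph{Z.\ Wahrsch.\ Verw.\ Gebiete}, 1978.
\bibitem[Feldman and Steinke(2018)]{FS18} V.~Feldman and T.~Steinke. Calibrating noise to variance in adaptive data analysis. \emph{COLT}, 2018.
\bibitem[Ghosh and Kleinberg(2017)]{GK17} A.~Ghosh and R.~Kleinberg. Inferential privacy guarantees for differentially private mechanisms. \emph{ITCS}, 2017.
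\bibitem[Jung et~al.(2020)]{JLN20} C.~Jung, K.~Ligett, S.~Neel, A.~Roth, S.~Sharifi-Malvajerdi and M.~Shenfeld. A new analysis of differential privacy's generalization guarantees. \emph{ITCS}, 2020.
\bibitem[Kontorovich(2012)]{Kon12} A.~Kontorovich. Obtaining measure concentration from Markov contraction. \emph{Markov Process.\ Related Fields}, 2012.
\bibitem[Kontorovich et~al.(2022)]{KSS22} A.~Kontorovich, M.~Sadigurschi and U.~Stemmer. Adaptive data analysis with correlated observations. \emph{ICML}, 2022. arXiv:2201.08704.
\bibitem[Lee(2023)]{Lee23} H.~Lee. Parallelising Glauber dynamics. arXiv:2307.07131, 2023.
\bibitem[Montanari et~al.(2012)]{MMS12} A.~Montanari, E.~Mossel and A.~Sly. The weak limit of Ising models on locally tree-like graphs. \emph{Probab.\ Theory Related Fields}, 2012.
\bibitem[Rapoport et~al.(2025)]{RCS25} E.~Rapoport, E.~Cohen and U.~Stemmer. Tight bounds for answering adaptively chosen concentrated queries. arXiv:2507.13700, 2025.
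\bibitem[Reinert and Ross(2019)]{RR19} G.~Reinert and N.~Ross. Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. \emph{Ann.\ Appl.\ Probab.}, 2019.
\bibitem[Rogers et~al.(2016)]{RRST16} R.~Rogers, A.~Roth, A.~Smith and O.~Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. \emph{FOCS}, 2016.
\end{thebibliography}

\appendix
\section{Missing proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:dob}]
Let $x,\tilde x$ differ only in coordinate $j$, and compare $nPf(x)$ with $nPf(\tilde x)$ term by term. The $j$th terms are equal. For $i\ne j$, changing the argument of $f$ from $x^{i\leftarrow z}$ to $\tilde x^{i\leftarrow z}$ costs at most $\Delta(f)$. Changing the law of $z$ costs at most $\Delta(f)\tv{\pi_i(\cdot\mid x^{-i})}{\pi_i(\cdot\mid\tilde x^{-i})}$. So $\Delta(Pf)\le(1-\frac{1-c}n)\Delta(f)$, and summing the geometric series proves the lemma.
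\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:herbst}]
With $x^{-i}$ fixed, $q$ takes values in an interval of length $1/n$, so its variance under any measure is at most $1/(4n^2)$. Let $\Var_{i,v}$ denote the variance under the conditional law of record $i$ tilted by $e^{vq}$. For $\lambda>0$,
\[
\frac{\Ent_ie^{\lambda q}}{\E_ie^{\lambda q}}=\int_0^\lambda v\Var_{i,v}(q)\,dv\le\frac{\lambda^2}{8n^2}.
\]
Tensorization gives $\Ent e^{\lambda q}\le\frac{C\lambda^2}{8n}\E e^{\lambda q}$. For $F(\lambda)=\ln\E e^{\lambda q}$, this says that $(F(\lambda)/\lambda)'\le C/(8n)$. Hence $F(\lambda)\le\lambda q(\mu)+C\lambda^2/(8n)$. Apply Markov's inequality with $\lambda=4nt/C$, once for $q$ and once for $-q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
By advanced composition \citep{DR14}, for $\eps,\delta\le1/2$, adding Laplace noise of scale $O(\sqrt{k\ln(1/\delta)}/(\eps n))$ to each $q_j(S)$ is $(\eps,\delta)$-differentially private. This mechanism is $(\alpha/2,\beta/2)$-empirically-accurate once $n$ exceeds a constant multiple of $\sqrt{k\ln(1/\delta)}\ln(2k/\beta)/(\eps\alpha)$. Take $\eps=\alpha/(18K)$ and $\delta=\beta\eps^2/(10n)$, and apply Theorem~\ref{thm:gibbs} or Theorem~\ref{thm:ent}. All the requirements on $n$ hold once $n\ge\tilde O(K\sqrt k/\alpha^2)$.
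\end{proof}

\end{document}
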